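\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\N{\mathcal{N}}
\def\one{\mathbf{1}}
\def\hx{\hat{x}}
\def\sign{\mathrm{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{hyp}{Hypothesis}

\title{Optimal Error Bounds for Sparse Recovery Based on Constrained Minimal Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best recovery guarantees that follow from the $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) are studied in this paper. For a $k$-sparse signal in $\R^n$, Tang and Nehorai bounded the errors of the Basis Pursuit and the Dantzig selector by $2\epsilon/\rho_{4k}$ and $4\sqrt{k}\lambda/\rho_{4k}^2$. We construct polynomial-time estimators which, given $\rho_{4k}$, come arbitrarily close to $\epsilon/\rho_{4k}$ and $2\sqrt{k(1-k/n)}\lambda/\rho_{4k}^2$. We show that these are the exact minimax errors, and that the two classical programs miss them by a factor of two. For Gaussian noise we obtain $(1+o(1))\sigma\sqrt{2k\log(n/k)}/\rho_{4k}^2$, even when neither $k$ nor $\rho_{4k}$ is known. Under a hardness hypothesis for negatively spiked sparse principal component analysis, no polynomial-time estimator improves the leading constant, the exponent two, or the index $4k$ in this bound. Our main tool is an averaging algorithm that lets one argue as if the $\ell_1$-CMSV were an ordinary minimal singular value.
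\end{abstract}

\section{Introduction}

In sparse recovery one estimates a vector $x\in\R^n$ with at most $k$ non-zero entries from
\begin{equation}\label{model}
y=Ax+w,
\end{equation}
where the sensing matrix $A\in\R^{m\times n}$ is known and $w$ is noise. Tang and Nehorai \cite{TN} showed that one number attached to $A$, its $\ell_1$-CMSV, controls the errors of the Basis Pursuit (BP) \cite{CDS}, the Dantzig selector (DS) \cite{CT}, and the LASSO \cite{Tib}.

A designer who ranks sensing matrices by this number needs to know what accuracy it actually guarantees. The bounds of \cite{TN} concern three particular programs, and each of them gives up some accuracy in order to keep its error vector inside a cone where the $\ell_1$-CMSV applies. The BP and the DS shrink the estimate as far as the noise level permits. The LASSO uses a penalty above the noise level together with a wider cone. We show that these losses can be avoided.

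We make three contributions. First, for both types of bounded noise treated in \cite{TN}, we find the exact minimax error in terms of the $\ell_1$-CMSV and approach it in polynomial time. Second, for Gaussian noise we lower the leading constant from four to one and replace $\log n$ by $\log(n/k)$, with no stronger condition on $A$. We prove, under a complexity hypothesis, that this is the limit for efficient estimators. Third, we give a general averaging algorithm (Theorem \ref{thm:transfer}) that removes the need to confine the error vector to any cone. Only Theorem \ref{thm:hard} is conditional.

Many refinements of the classical bounds are available. Zhou and Yu \cite{ZY} extended those of \cite{TN} to $\ell_q$ losses. The factor two in the BP bound also appears in the general theory of convex recovery \cite{CRPW}. Under conditions of restricted eigenvalue type \cite{BRT}, Bellec, Lecu\'e and Tsybakov \cite{BLT} obtained the factor $\log(n/k)$ with larger constants and cones. The closest work for Gaussian noise is that of Bellec \cite{Bel17,Bel18}, whose LASSO bounds come within $1+O(\gamma)$ of the sharp constant. They require a cone of aperture of order $1/\gamma$, which corresponds to an $\ell_1$-CMSV of index of order $k/\gamma^2$. Sharp constants are also known for Gaussian designs \cite{SC,JM}. A better dependence on the conditioning is possible under stronger assumptions, such as the existence of a contrast matrix \cite{JN} or full column rank \cite{PM}. Computational lower bounds for prediction appear in \cite{ZWJ,KKMR,BDT}. We know of no earlier efficient estimator that attains any of our three bounds from the $\ell_1$-CMSV of index $4k$ alone.

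Section \ref{sec:model} recalls the model and the bounds of \cite{TN}. Section \ref{sec:bound} states the new bounds, and Section \ref{sec:opt} establishes their optimality. The averaging algorithm is developed in Section \ref{sec:comp}. Section \ref{sec:concl} concludes, and the longer proofs are in the appendices.

\section{The Measurement Model, Reconstruction Algorithms, and Known Bounds}\label{sec:model}

Throughout, $y$ follows \eqref{model}, $4\le 4k\le n$, and $S$ is a set of size $k$ containing the support of $x$. We write $\one_S$ for its indicator vector and $\one$ for the all-ones vector. Running times count real arithmetic operations, Gaussian draws, and solutions of explicit second-order cone programs (SOCPs) of polynomial size.

\begin{defi}[\cite{TN}]
For $s\in[1,n]$, the $\ell_1$-CMSV of $A$ is
\[
\rho_s=\rho_s(A)=\min\{\|Ah\|_2:\ \|h\|_2=1,\ \|h\|_1^2\le s\}.
\]
\end{defi}

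The BP minimizes $\|z\|_1$ subject to $\|y-Az\|_2\le\epsilon$. The DS minimizes $\|z\|_1$ subject to $\|A^T(y-Az)\|_\infty\le\lambda$. The LASSO minimizes $\frac12\|y-Az\|_2^2+(\lambda/\kappa)\|z\|_1$, where $\kappa\in(0,1)$. In this notation, \cite[Theorem 1]{TN} reads
\begin{align}
\text{BP:}\quad&\|\hx-x\|_2\le \frac{2\epsilon}{\rho_{4k}}&&\text{if }\|w\|_2\le\epsilon,\label{oldbp}\\
\text{DS:}\quad&\|\hx-x\|_2\le \frac{4\sqrt k\,\lambda}{\rho_{4k}^2}&&\text{if }\|A^Tw\|_\infty\le\lambda,\label{oldds}\\
\text{LASSO:}\quad&\|\hx-x\|_2\le \frac{2(1+\kappa)}{\kappa(1-\kappa)}\cdot\frac{\sqrt k\,\lambda}{\rho_{4k/(1-\kappa)^2}^2}&&\text{if }\|A^Tw\|_\infty\le\lambda.\label{oldlasso}
\end{align}
By the \emph{Gaussian model} we mean that $w\sim\N(0,\sigma^2I_m)$ and the columns of $A$ have norm at most one. There one takes $\lambda$ close to $\sigma\sqrt{2\log n}$, and \eqref{oldds} becomes $4\sigma\sqrt{2k\log n}/\rho_{4k}^2$.

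We use the following standard fact, which is also the first step in \cite{TN}.

\begin{lem}\label{lem:cone}
If $\|z\|_1\le\|x\|_1$ and $h=z-x$, then $\|h_{S^c}\|_1\le\|h_S\|_1\le\sqrt k\|h_S\|_2$ and $\|Ah\|_2\ge\rho_{4k}\|h\|_2$.
\end{lem}
\begin{IEEEproof}
The first claim follows from $\|x\|_1\ge\|x+h\|_1\ge\|x\|_1-\|h_S\|_1+\|h_{S^c}\|_1$. It gives $\|h\|_1^2\le4k\|h\|_2^2$, and hence the second.
\end{IEEEproof}

\section{Sharp Stability Bounds Based on the $\ell_1$-CMSV}\label{sec:bound}

Our main result is the following theorem, which is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
Let $0<\rho\le\rho_{4k}(A)$ and $\eta,\delta\in(0,1)$. In each case below, a deterministic estimator that is given $A$, $y$, $k$, $\rho$ and the noise level satisfies the stated bound for every $k$-sparse $x$.
\begin{enumerate}
\item If $\|w\|_2\le\epsilon$, then
\begin{equation}\label{newbp}
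\|\hx-x\|_2\le\frac{\|w\|_2+\eta\epsilon}{\rho}\le(1+\eta)\frac{\epsilon}{\rho}.
\end{equation}
\item If $\|A^Tw\|_\infty\le\lambda$, then
\begin{equation}\label{newds}
\|\hx-x\|_2\le\Big(2\sqrt{k(1-k/n)}+\eta\Big)\frac{\lambda}{\rho^2}.
\end{equation}
\item In the Gaussian model, with probability at least $1-\delta$,
\begin{equation}\label{newgauss}
\|\hx-x\|_2\le\frac{\sigma\sqrt k}{\rho^2}\Big(\sqrt{2\log(n/k)}+6\sqrt{\log(3/\delta)}\Big).
\end{equation}
\end{enumerate}
The running time is polynomial in $m$, $n$, $1/\eta$, $\log(1/\delta)$ and $\log(\|A\|/\rho)$, where $\|A\|$ is the spectral norm.
\end{thm}

The proof has two steps:
\begin{enumerate}
\item Run the BP or the DS to obtain a rough pilot estimate whose $\ell_1$ norm is at most $\|x\|_1$.
\item Starting from the pilot, generate points that satisfy, \emph{on average}, the inequality one would get by combining the optimality condition of a penalized least squares problem with $\|Ah\|_2\ge\rho\|h\|_2$. Output their mean.
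\end{enumerate}
The errors of the individual points need not have small $\ell_1$ norm. We are therefore free to choose the penalty for accuracy alone. It is zero in case 1 and below the bound on $\|A^Tw\|_\infty$ in cases 2 and 3.

With $\rho=\rho_{4k}$, the bounds \eqref{newbp} and \eqref{newds} halve \eqref{oldbp} and \eqref{oldds}, up to the tolerance $\eta$. The bound \eqref{newds} also improves \eqref{oldlasso} in both the index and the constant, which exceeds $11$ for every $\kappa$. The proof uses $\rho$ only through Lemma \ref{lem:cone}, so any lower bound for $\|Ah\|_2/\|h\|_2$ on the cone $\|h_{S^c}\|_1\le\|h_S\|_1$ may take its place.

Unlike the BP and the DS, these estimators take $\rho$ as an input. This number does not depend on the data, and lower bounds for it are available by semidefinite relaxation or from the random ensemble of $A$ \cite{TN}. For Gaussian noise we can dispense with both $\rho$ and $k$, using a different estimator described in Appendix \ref{app:adapt}.

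\begin{thm}\label{thm:adapt}
Let $\eta,\delta\in(0,1)$. There is a randomized estimator that is given only $A,y,\sigma,\eta,\delta$ and solves $O(1/\eta)$ SOCPs, with the following property. In the Gaussian model, for every $k$ with $\rho_{4k}>0$ and every $k$-sparse $x$, with probability at least $1-\delta$,
\[
\|\hx-x\|_2\le\frac{\sigma\sqrt k}{\rho_{4k}^2}\Big((1+\eta)\sqrt{2\log(n/k)}+C_\eta\sqrt{\log(3/\delta)}\Big),
\]
where $C_\eta$ depends only on $\eta$.
\end{thm}

\section{Optimality of the Bounds}\label{sec:opt}

\subsection{Bounded Noise}

We first show that \eqref{newbp} and \eqref{newds} are exact, and that no sharper analysis of the BP or the DS could produce them.

\begin{thm}\label{thm:lower}
Let $4k\le n$ and $\rho\in(0,1]$.
\begin{enumerate}
\item There is a matrix with unit columns and $\rho_{4k}=\rho$ on which every estimator, of any running time, has worst-case error at least $\epsilon/\rho$ under $\|w\|_2\le\epsilon$, and at least $2\sqrt{k(1-k/n)}\lambda/\rho^2$ under $\|A^Tw\|_\infty\le\lambda$.
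\item Over all matrices with $\rho_{4k}=\rho$, the worst-case errors of the BP and the DS are at least twice these respective values.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
1) Let $A=(\rho^2I+(1-\rho^2)\one\one^T)^{1/2}$. Its least singular value $\rho$ is attained at $e_1-e_2$, so $\rho_{4k}=\rho$. The signals $\sqrt2(\epsilon/\rho)e_1$ and $\sqrt2(\epsilon/\rho)e_2$ are $2\epsilon/\rho$ apart, and their images are $2\epsilon$ apart. Both are consistent with the midpoint of the images, which proves the first bound.

For $|B|=k$ put $x_B=(2\lambda/\rho^2)\one_B$. Then $A^TAx_B=2\lambda\one_B+c\one$ with $c$ independent of $B$. Choose $y$ with $A^Ty=(\lambda+c)\one$. Every $x_B$ satisfies $\|A^T(y-Ax_B)\|_\infty=\lambda$. For uniformly random $B$ and any $z$, the mean of $\|z-x_B\|_2^2$ is at least the total variance $4\lambda^2k(1-k/n)/\rho^4$ of $x_B$.

2) For $A=\rho I$, $x=3(\epsilon/\rho)e_1$ and $w=-\epsilon e_1$, the BP returns $(\epsilon/\rho)e_1$.

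For the DS, let $A=G^{1/2}$, where $G=\rho^2I+tvv^T$, $v=\one_S+\omega\one_{S^c}$, $\omega>1$ and $t>0$. Again $\rho_{4k}=\rho$. Put $b=\one_S-\one_{S^c}$, choose $w$ with $A^Tw=-\lambda b$, and let $h=-2\lambda G^{-1}b$. As $t\to\infty$, $\rho^2G^{-1}$ tends to the projection onto $v^\perp$. Since $\ip{v}{\one}/\|v\|_2^2\in(1/\omega,1)$, the vector $d=G^{-1}\one$ has sign pattern $b$ for large $t$. Letting $t\to\infty$ and then $\omega\to1$, we also get
\[
h\to-\frac{4\lambda}{\rho^2}\Big(\one_S-\frac kn\one\Big),
\]
a vector of norm $4\sqrt{k(1-k/n)}\lambda/\rho^2$ that is positive off $S$. Near this limit, take $x$ to be a large multiple of $\one_S$, so that $x+h\ge0$. Every feasible $z$ satisfies
\[
\|z\|_1\ge\ip{\one}{z}=\ip{d}{A^Ty}-\ip{d}{A^T(y-Az)}\ge\ip{d}{A^Ty}-\lambda\|d\|_1.
\]
Equality requires $A^T(y-Az)=\lambda b$, that is, $z=x+h$, and it holds at that point. Hence the DS has error $h$.
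\end{IEEEproof}

The constants in part 1 remain optimal for underdetermined systems. Both constructions work for a multiple of the identity, which can be placed in a block diagonal matrix $A=\mathrm{diag}(\rho I,A')$ with $A'$ wide and $\rho_s(A')\ge\rho$. For a unit vector $h=(h'',h')$ with $\|h\|_1^2\le4k$, either $\|h'\|_1^2\le s\|h'\|_2^2$ or $\|h'\|_2^2\le4k/s$. Thus $\rho_{4k}(A)\ge\rho\sqrt{1-4k/s}$, which is close to $\rho$ when $s/k$ is large.

\subsection{Gaussian Noise}

For $A=I$ and $k/n\to0$, the leading term of \eqref{newgauss} is minimax over all estimators \cite{SC}. For small $\rho$ the situation is different. Least squares over all supports has $\|A(\hx-x)\|_2=O(\sigma\sqrt{k\log(n/k)})$ \cite{RWY}, so its error grows only like $1/\rho$. Any obstruction to improving \eqref{newgauss} must therefore be computational.

\begin{hyp}\label{hyp}
For all $\beta\in(0,1)$ and $C\ge1$ there is a sequence $k=k(d)\to\infty$ with $\log k=o(\log d)$ for which no randomized polynomial-time test distinguishes the following two laws with advantage bounded away from zero as $d\to\infty$. Under the null law one observes $\lceil Ck\log d\rceil$ independent samples from $\N(0,I_d)$. Under the planted law the samples come from $\N(0,I_d-\beta uu^T)$, where $u=\one_S/\sqrt k$ and $S$ is a uniformly random set of size $k$.
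\end{hyp}

This is a variant of the assumptions through which Kelner et al.\ \cite{KKMR} and Buhai et al.\ \cite{BDT} connected negative spikes with sparse regression. They use signed spikes, allow nearly $k^2$ samples, and exclude tests with vanishing error. We use non-negative spikes, allow only $O(k\log d)$ samples, and exclude constant advantage. The hypothesis is unproved. Appendix \ref{app:hard} verifies the usual low-degree criterion for it and proves the next theorem.

\begin{thm}\label{thm:hard}
Assume Hypothesis \ref{hyp}, and fix $c\ge1$, $\rho\in(0,1)$ and $K>0$. Suppose that a polynomial-time estimator, given $A,y,\sigma,k$, achieves
\[
\|\hx-x\|_2\le K\sigma\sqrt{2k\log(n/k)}
\]
with probability at least $1/2$ in the Gaussian model, for all $k$-sparse $x$ and all $A$ with $\rho_{ck}(A)\ge\rho$, whenever $k$ and $\log n/\log k$ are large enough. Then $K\ge\rho^{-2}$. If $c<4$ and $\rho<1-\sqrt c/2$, no such estimator exists for any $K$.
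\end{thm}

Thus a larger multiple of $k$ in the index does not help, while a smaller one permits no general guarantee of this order.

\section{Computation of the Estimators}\label{sec:comp}

The map $Ax\mapsto x$ is $1/\rho_{4k}$-Lipschitz on images of $k$-sparse vectors. Kirszbraun's extension theorem \cite{Kir} therefore shows that an estimator satisfying \eqref{newbp} exists, but it gives no efficient way to evaluate one. The difficulty is that Lemma \ref{lem:cone} applies only inside the $\ell_1$ ball of the unknown radius $\|x\|_1$. We handle all candidate radii together.

Fix $0<\rho\le\rho_{4k}$ and define
\[
q(h)=\|Ah\|_2^2-\rho^2\|h\|_2^2,\qquad \|h\|_A^2=\|Ah\|_2^2+\rho^2\|h\|_2^2.
\]
The form $q$ is in general indefinite. Its bilinear form satisfies $|Q(h,h')|\le\|h\|_A\|h'\|_A$. The algorithm receives a tolerance $\zeta\in(0,1)$, a pilot $x_0$ and a radius $r>0$ with
\begin{equation}\label{pilot}
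\|x_0\|_1\le\|x\|_1,\qquad\|x-x_0\|_A\le r.
\end{equation}
It also receives a constant $\Lambda$ and a map $g:\R^n\to\R^n$, which need not be continuous, such that
\begin{equation}\label{field}
|\ip{g(u)}{h}|\le\Lambda r\|h\|_A\quad\text{for all $h$, whenever }\|u-x_0\|_A\le2r.
\end{equation}
Put $M=(\Lambda+8)r^2$, $\gamma=\zeta/(2\Lambda+16)$ and $a=\max_l\|e_l\|_A$.

\subsection{A Grid of Radii}

Let $d_0=0$ and $d_j=(\gamma r/a)(1+\gamma)^{j-1}$ for $1\le j<N$, stopping at the first term with $d_{N-1}\ge\sqrt n\,r/\rho$. Then $N=O(\gamma^{-1}\log(na/(\gamma\rho)))$. Define the nested convex sets
\[
K_j=\{u:\ \|u-x_0\|_A\le2r,\ \|u\|_1\le\|x_0\|_1+d_j\},\qquad0\le j<N.
\]

\begin{lem}\label{lem:grid}
There are an index $j_*$ and a point $x'\in K_{j_*}$ such that $\|x-x'\|_A\le\gamma r$, and $q(x-z)\ge0$ for all $z\in K_{j_*}$.
\end{lem}
\begin{IEEEproof}
The number $d=\|x\|_1-\|x_0\|_1$ lies in $[0,\sqrt n\,r/\rho]$ by \eqref{pilot}. Let $j_*$ be the largest index with $d_{j_*}\le d$. Lemma \ref{lem:cone} gives the claim on $q$. If $j_*\ge1$, then $d\le(1+\gamma)d_{j_*}$, and $x'=x_0+(d_{j_*}/d)(x-x_0)$ works by convexity. If $j_*=0$, shrink $x$ toward the origin to a point $x'$ with $\|x'\|_1=\|x_0\|_1$. Then $\|x-x'\|_A\le a\|x-x'\|_1=ad\le\gamma r$, and so $x'\in K_0$.
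\end{IEEEproof}

\subsection{A Variance Identity}

A \emph{state} consists of a probability vector $(p_j)_{0\le j<N}$ and points $u_j\in K_j$. To a state we attach its mean $\bar u=\sum_jp_ju_j$ and the functions
\begin{equation}\label{ell}
f_j(z)=q(z-\bar u)-\ip{g(\bar u)}{z-\bar u}-\sum_ip_i\,q\big(z-u_{\min(i,j)}\big).
\end{equation}
The quadratic terms in $z$ cancel, so each $f_j$ is affine. The last sum involves only points of $K_j$. For $j=j_*$ and $z=x$ it is therefore non-negative.

\begin{lem}\label{lem:id}
Every state satisfies $\sum_jp_jf_j(u_j)=0$. Moreover, $|f_j(x_0)|\le2M$, and $f_j$ is $(M/r)$-Lipschitz for $\|\cdot\|_A$.
\end{lem}
\begin{IEEEproof}
The terms containing $g$ sum to zero by the definition of $\bar u$. For any quadratic form,
\[
\sum_jp_j\,q(u_j-\bar u)=\sum_{i<j}p_ip_j\,q(u_j-u_i)=\sum_{i,j}p_ip_j\,q\big(u_j-u_{\min(i,j)}\big),
\]
which proves the identity. All the points involved lie within $2r$ of $x_0$, so $|f_j(x_0)|\le(8+2\Lambda)r^2\le2M$. Finally,
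\[
f_j(z+h)-f_j(z)=2Q\Big(h,\sum_ip_iu_{\min(i,j)}-\bar u\Big)-\ip{g(\bar u)}{h}
\]
has absolute value at most $(8+\Lambda)r\|h\|_A$.
\end{IEEEproof}

\subsection{The Averaging Algorithm}

Lemma \ref{lem:id} answers every state with a family of affine functions whose mean at that state is zero. We now average these answers into one family that is nearly non-negative on all the $K_j$. This way of using an identity comes from game theory \cite{Bla,PR}, and we implement it by online gradient descent \cite{Zin}.

Encode a state as $\pi=(p_j,v_j)_j$ with $v_j=p_j(u_j-x_0)/(2r)$, and decode $u_j=x_0$ when $p_j=0$. The encoded states form the compact convex set
\[
\mathcal D=\Big\{\pi:\ \sum_jp_j=1,\ \ \|v_j\|_A\le p_j,\ \ \|p_jx_0+2rv_j\|_1\le p_j(\|x_0\|_1+d_j)\text{ for all }j\Big\}.
\]
We use the Hilbert norm $\|\pi\|^2=\sum_j(p_j^2+\|v_j\|_A^2)$. In this norm $\mathcal D$ has squared diameter at most $8$, and projection onto $\mathcal D$ is an SOCP.

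Set $T=\lceil64N/\gamma^2\rceil$ and $\alpha=1/(M\sqrt{NT})$, and start from any $\pi_1\in\mathcal D$. At step $t$, let $\bar u_t$ and $f_{t,j}$ be attached to $\pi_t$. The function $L_t(\pi)=\sum_jp_jf_{t,j}(u_j)$ is linear in $(p_j,v_j)_j$, because each $f_{t,j}$ is affine. Update
\begin{equation}\label{ogd}
\pi_{t+1}=\mathrm{Proj}_{\mathcal D}(\pi_t-\alpha\nabla L_t).
\end{equation}

By Lemma \ref{lem:id}, $L_t(\pi_t)=0$ and $\|\nabla L_t\|^2\le8NM^2$. Projections do not increase distances, so every $\pi\in\mathcal D$ satisfies
\[
\|\pi_{t+1}-\pi\|^2\le\|\pi_t-\pi\|^2+2\alpha L_t(\pi)+8\alpha^2NM^2.
\]
Summing over $t$ gives $T^{-1}\sum_tL_t(\pi)\ge-8M\sqrt{N/T}\ge-\gamma M$. Apply this to the state with $p_{j_*}=1$ and $u_{j_*}=x'$ from Lemma \ref{lem:grid}. The Lipschitz bound then yields
\[
\frac1T\sum_tf_{t,j_*}(x)\ge-2\gamma M=-\zeta r^2.
\]
Dropping the last sum in \eqref{ell} can only increase the left side. We have proved the following.

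\begin{thm}\label{thm:transfer}
Let $x$ be $k$-sparse, let $0<\rho\le\rho_{4k}$, and assume \eqref{pilot} and \eqref{field}. With $T=O(\gamma^{-3}\log(na/(\gamma\rho)))$ evaluations of $g$ and as many SOCPs, the iteration \eqref{ogd} produces points $\bar u_1,\ldots,\bar u_T$ whose errors $h_t=\bar u_t-x$ satisfy
\begin{equation}\label{transfer}
\frac{\rho^2}{T}\sum_{t=1}^T\|h_t\|_2^2\le\frac1T\sum_{t=1}^T\Big(\|Ah_t\|_2^2+\ip{g(\bar u_t)}{h_t}\Big)+\zeta r^2.
\end{equation}
\end{thm}

If $A$ had full column rank and least singular value $\rho$, any zero of $g$ would satisfy \eqref{transfer}. The theorem supplies the same inequality for underdetermined matrices.

\section{Conclusions}\label{sec:concl}

The minimax errors of sparse recovery in terms of $\rho_{4k}$ are $\epsilon/\rho_{4k}$ and $2\sqrt{k(1-k/n)}\lambda/\rho_{4k}^2$ for the two models of bounded noise. Given $\rho_{4k}$, both can be approached in polynomial time. For Gaussian noise, efficient estimators reach $(1+o(1))\sigma\sqrt{2k\log(n/k)}/\rho_{4k}^2$, and under Hypothesis \ref{hyp} this is optimal for $k=n^{o(1)}$. The iteration counts in our proofs are large, and we make no claim about practical speed. We do not know whether the exact constants for bounded noise can be reached efficiently without knowledge of $\rho_{4k}$.

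\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In each case we apply Theorem \ref{thm:transfer} and output $\hx=T^{-1}\sum_t\bar u_t$. Let $H^2=T^{-1}\sum_t\|h_t\|_2^2$, so that $\|\hx-x\|_2\le T^{-1}\sum_t\|h_t\|_2\le H$. We may assume a positive noise level, since otherwise the pilot equals $x$.

1) Let $x_0$ be a BP solution. Since $x$ is feasible, $\|x_0\|_1\le\|x\|_1$ and $\|A(x-x_0)\|_2\le2\epsilon$. By Lemma \ref{lem:cone}, $\|x-x_0\|_A\le\sqrt2\|A(x-x_0)\|_2$, so \eqref{pilot} holds with $r=3\epsilon$. Take
\[
g(u)=2A^T(y-Au).
\]
For $\|u-x_0\|_A\le2r$ we have $\|y-Au\|_2\le\epsilon+2r$, so \eqref{field} holds with $\Lambda=5$. With $h=u-x$,
\[
\|Ah\|_2^2+\ip{g(u)}{h}=2\ip{w}{Ah}-\|Ah\|_2^2\le\|w\|_2^2.
\]
For $\zeta=\eta^2/9$, \eqref{transfer} gives $\rho^2H^2\le\|w\|_2^2+\eta^2\epsilon^2$, and \eqref{newbp} follows.

2) Let $x_0$ be a DS solution and $h_0=x_0-x$. Then $\|x_0\|_1\le\|x\|_1$ and $\|A^TAh_0\|_\infty\le2\lambda$. Hence
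\[
\|Ah_0\|_2^2\le2\lambda\sqrt n\|h_0\|_2\le2\lambda\sqrt n\|Ah_0\|_2/\rho,
\]
and \eqref{pilot} holds with $r=3\lambda\sqrt n/\rho$. For a parameter $\mu\in[0,\lambda]$ take
\[
g(u)=A^T(y-Au)-\mu\,\sign(u).
\]
This is $A^TA(x_0-u)$ plus a vector with entries in $[-2\lambda,2\lambda]$, so \eqref{field} holds with $\Lambda=3$. Write $\xi=A^Tw$ and $h=u-x$. Off $S$ we have $h_j=u_j$, so the Cauchy--Schwarz inequality gives
\[
\|Ah\|_2^2+\ip{g(u)}{h}=\ip{\xi-\mu\,\sign(u)}{h}\le\Gamma\|h\|_2,\qquad
\Gamma^2=\sum_{j\in S}(|\xi_j|+\mu)^2+\sum_{j\notin S}(|\xi_j|-\mu)_+^2.
\]
For $\zeta=\eta^2/(9n)$, \eqref{transfer} yields $\rho^2H^2\le\Gamma H+\eta^2\lambda^2/\rho^2$. Therefore
\begin{equation}\label{master}
\|\hx-x\|_2\le\frac{\Gamma+\eta\lambda}{\rho^2}.
\end{equation}
The choice $\mu=\lambda(1-2k/n)$ gives $\Gamma^2\le k(\lambda+\mu)^2+(n-k)(\lambda-\mu)^2=4\lambda^2k(1-k/n)$, which proves \eqref{newds}.

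3) We use three standard Gaussian estimates, none of which needs the $\xi_j$ to be independent. For $\mu\ge0$, $p\in(0,1)$ and fixed weights $\omega_j\ge0$,
\begin{gather}
\Pr(|\xi_j|>\mu)\le e^{-\mu^2/2\sigma^2},\qquad \E(|\xi_j|-\mu)_+^2\le\sigma^2e^{-\mu^2/2\sigma^2},\label{g1}\\
\Pr\Big\{\Big(\sum_j\omega_j\xi_j^2\Big)^{1/2}>\sigma\Big(\sum_j\omega_j\Big)^{1/2}\big(1+\sqrt{2\log(1/p)}\big)\Big\}\le p.\label{g2}
\end{gather}
The last is Gaussian concentration, with the Lipschitz constant bounded by a Frobenius norm.

Run the estimator of part 2 with $\lambda=\sigma\sqrt{2\log(3n/\delta)}$, $\mu=\sigma\sqrt{2\log(3n/(k\delta))}$ and $\eta=\sigma/\lambda$. By \eqref{g1}, \eqref{g2} and Markov's inequality, each of the events
\[
\|\xi\|_\infty\le\lambda,\qquad\sum_j(|\xi_j|-\mu)_+^2\le\sigma^2k,\qquad\|\xi_S\|_2\le\sigma\sqrt k\big(1+\sqrt{2\log(3/\delta)}\big)
\]
fails with probability at most $\delta/3$. When all three hold, \eqref{master} applies and
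\[
\Gamma+\eta\lambda\le\sigma\sqrt k\Big(\sqrt{2\log(n/k)}+2\sqrt{2\log(3/\delta)}+3\Big).
\]
Since $\log(3/\delta)\ge1$, this implies \eqref{newgauss}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

We split the data by adding Gaussian noise, as in \cite{RY}, and tighten the DS constraints on the coordinates selected so far. Tighter constraints on selected coordinates were used in a different way in \cite{KZL}. It suffices to prove the bound with $1+O(\eta)$ in place of $1+\eta$, for $\eta\le1/2$. Write $\rho=\rho_{4k}$.

1) \emph{The estimator.} Let $T=\lceil1/\eta\rceil$, $p_0=1-\eta$, $p_1=\cdots=p_T=\eta/T$ and $\sigma_t=\sigma/\sqrt{p_t}$. Draw independent $g_t\sim\N(0,\sigma_t^2I_m)$ and set $y_t=y+g_t-\bar g$, where $\bar g=\sum_tp_tg_t$. The vector $\bar g$ has the law of $w$ and is independent of $(g_t-\bar g)_t$. Hence the vectors $w_t=y_t-Ax$ are independent with laws $\N(0,\sigma_t^2I_m)$.

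For integers $0\le i\le\log_2n$ put
\[
k_i=\frac n{2^i},\quad\delta_i=\frac{\delta}{(T+2)(i+2)^2},\quad\lambda_i=\sigma_0\sqrt{2\log(2^i/\delta_i)},\quad b_i=\sigma_1\sqrt{2k_i}\big(1+\sqrt{2\log(1/\delta_i)}\big).
\]
Start from $\bar z_0=0$. In round $t=1,\ldots,T$, define weights $\omega_{ij}=\min\{1,|\bar z_{t-1,j}|/\tau_i\}$, where $\tau_i\ge0$ is the least value for which $\sum_j\omega_{ij}\le2k_i$. If $\tau_i=0$, the weights are the indicator of the support. Let $z_t$ minimize $\|z\|_1$ subject to, for all $i$,
\begin{equation}\label{adaptcon}
\sum_j\big(|A^T(y_0-Az)|_j-\lambda_i\big)_+^2\le b_i^2,\qquad\sum_j\omega_{ij}\,|A^T(y_t-Az)|_j^2\le b_i^2.
\end{equation}
Take $z_t=0$ if this is infeasible. Set $\bar z_t=\frac2{t(t+1)}\sum_{l\le t}l\,z_l$, and output $\hx=\bar z_T$.

2) \emph{Feasibility.} Let $\lambda,b,\tau,\omega_j$ refer to the level $i=\lfloor\log_2(n/k)\rfloor$, for which $k\le k_i<2k$. The weights of round $t$ are independent of $w_t$. By \eqref{g1}, \eqref{g2}, Markov's inequality and a union bound, with probability at least $1-\delta$ the signal $x$ satisfies \eqref{adaptcon} at all levels in all rounds, and $\|(A^Tw_0)_S\|_2\le b$. We work on this event. Lemma \ref{lem:cone} then applies to every $z_t$ and $\bar z_t$.

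3) \emph{One round.} Put $v=A^TA(z_t-x)$ and $\Gamma=\lambda\sqrt k+4b$. Subtracting the constraints at $z_t$ and at $x$ shows that $v$ is within Euclidean distance $2b$ of $[-2\lambda,2\lambda]^n$. Thus $\|A(z_t-x)\|_2^2\le(4\lambda\sqrt k+2b)\|z_t-x\|_2$, and
\begin{equation}\label{crude}
\|A(z_t-x)\|_2\le4\Gamma/\rho.
\end{equation}
In the same way, $\|v_S\|_2\le\lambda\sqrt k+2b$ and $\sum_j\omega_jv_j^2\le4b^2$.

Let $h=\bar z_{t-1}-x$. The threshold $\|h_{S^c}\|_1/k$ gives total weight at most $2k$, so $\tau\le\|h_{S^c}\|_1/k$. Consequently
\[
\sum_{j\notin S,\ h_j\ne0}\frac{h_j^2}{\omega_j}\le\|h_{S^c}\|_2^2+\tau\|h_{S^c}\|_1\le\|h_{S^c}\|_2^2+\|h_S\|_2^2=\|h\|_2^2.
\]
Applying the Cauchy--Schwarz inequality on $S$, and with weights on $S^c$, we obtain
\begin{equation}\label{cross}
\ip{A(z_t-x)}{Ah}=\ip vh\le\Gamma\|h\|_2\le(\Gamma/\rho)\|Ah\|_2.
\end{equation}

4) \emph{Averaging.} Let $U_t=(\rho/\Gamma)\|\sum_{l\le t}l\,A(z_l-x)\|_2$. By \eqref{crude} and \eqref{cross}, $U_t^2\le(U_{t-1}+t)^2+15t^2$. Induction gives $U_t\le t(t+1)/2+15t$, and so
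\[
\|\hx-x\|_2\le\Big(1+\frac{30}{T+1}\Big)\frac{\Gamma}{\rho^2}.
\]
Finally, $\Gamma/\sqrt k\le\sigma_0\sqrt{2\log(n/k)}+9\sigma_1(1+\sqrt{2\log(1/\delta_i)})$ and $\sigma_0\le(1+\eta)\sigma$. Since $i\le\log_2(n/k)$, the second term is at most $\sigma(\eta\sqrt{2\log(n/k)}+C_\eta\sqrt{\log(3/\delta)})$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

Take $\sigma=1$. Fix constants $r\in(0,1)$ and $\tau,\kappa>0$ such that
\begin{equation}\label{params}
\min\{1-\tau\sqrt c,\ r-\tau(\sqrt c-1)\}>\rho,\qquad\vartheta:=\frac{\kappa r}{\tau\sqrt{1+\kappa^2}}<1,\qquad\frac{\kappa}{r\tau}>K.
\end{equation}
If $K<\rho^{-2}$, choose $r>\rho$ with $Kr^2<1$, then $\tau<(r-\rho)/\sqrt c$ and $\kappa=\tau/r$. If $c<4$ and $\rho<1-\sqrt c/2$, choose $r=\tau=1/2$ and $\kappa>K/4$. We show that, under \eqref{params}, the estimator contradicts Hypothesis \ref{hyp}.

Let $\beta=1-r^2/(1+\kappa^2)$, and let $n=d^B$ for a fixed integer $B>2/(1-\vartheta)^2$. Take $k(d)$ from the hypothesis with $C=5B/\tau^2$, and put $m=\lceil2k\log n/\tau^2\rceil$. For large $d$ the test has at least $2m$ samples.

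1) \emph{A regression instance.} Draw a uniformly random $S\subset\{1,\ldots,n\}$ of size $k$, and put $u=\one_S/\sqrt k$. Let $X\in\R^{m\times n}$ have independent rows $\N(0,\Sigma)$, where $\Sigma=I-(1-r^2)uu^T$. With $b=\sqrt m+2\sqrt{\log n}=(1+o(1))\sqrt m$, set $A=X/b$ and $x=(\kappa b/r)u$. With probability at least $1-1/n$, all columns of $A$ have norm at most one.

Gordon's inequality, in the form given in \cite{TOH}, states that for compact $\mathcal H$ and real $t$,
\[
\Pr\Big\{\min_{h\in\mathcal H}\|Xh\|_2<t\Big\}\le2\,\Pr\Big\{\min_{h\in\mathcal H}\big(\|g\|_2\|\Sigma^{1/2}h\|_2+\ip{g'}{\Sigma^{1/2}h}\big)\le t\Big\},
\]
where $g\in\R^m$ and $g'\in\R^n$ are independent standard Gaussian vectors. Take $\mathcal H=\{h:\|h\|_2=1,\ \|h\|_1^2\le ck\}$. With probability $1-o(1)$ we have $\|g\|_2\ge(1-o(1))\sqrt m$, $\|g'_S\|_2\le2\sqrt k$ and $\|g'\|_\infty\le\sqrt{2\log n}$.

For $h\in\mathcal H$ let $\theta=|\ip uh|$, so that $\|h_{S^c}\|_1\le\sqrt k(\sqrt c-\theta)$. Since $\Sigma\preceq I$ acts as the identity off $S$, the expression in the second minimum, divided by $b$, is at least
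\[
\sqrt{1-(1-r^2)\theta^2}-\tau(\sqrt c-\theta)-o(1).
\]
This is concave in $\theta\in[0,1]$, and its endpoint values are those in \eqref{params}. Hence $\rho_{ck}(A)\ge\rho$ with probability $1-o(1)$.

Also $\|x\|_2=(\kappa/(r\tau)+o(1))\sqrt{2k\log n}$. So there is a constant $\omega<1$ such that $\|\hx-x\|_2\le\omega\|x\|_2$ with probability at least $1/2-o(1)$. In that event $\hat u=\hx/\|\hx\|_2$ satisfies
\begin{equation}\label{overlap}
\ip{\hat u}{u}^2\ge1-\omega^2.
\end{equation}

2) \emph{Simulating the instance.} Given $S$, we have $y\sim\N(0,(1+\kappa^2)I_m)$, and the covariance of the $i$th row of $X$ with $y_i$ is $\kappa ru$. Gaussian conditioning gives
\begin{equation}\label{cond}
X=\nu\,y\one_S^T+Z,\qquad\nu=\frac{\kappa r}{(1+\kappa^2)\sqrt k},
\end{equation}
where $Z$ is independent of $y$ and has independent rows $\N(0,I-\beta uu^T)$. With probability $1-o(1)$, the shift $\nu y$ has length $\mu=(\vartheta+o(1))\sqrt{2\log n}$.

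Arrange $m$ of the test samples as an $m\times d$ matrix. Place its columns among $n$ positions by a uniformly random injection, and fill the other positions with standard Gaussian columns. Draw $y\sim\N(0,(1+\kappa^2)I_m)$, and add $\nu y$ to \emph{all} $d$ placed columns. Under the planted law, the result differs from \eqref{cond} only in that $d-k$ uniformly random columns outside $S$ are shifted too.

We bound the effect of these shifts by the classical truncated second moment method. Suppose that one random column among $n'\ge n-d$ standard Gaussian columns is shifted. The likelihood ratio is $L=\frac1{n'}\sum_je^{\mu\zeta_j-\mu^2/2}$, where the $\zeta_j$ are the components along $y$. Put $t=\sqrt{2\log n'}$ and $\Delta=t-\mu>0$. The terms with $\zeta_j>t$ have total mean at most $e^{-\Delta^2/2}$. The sum of the other terms has variance at most $e^{\mu t-\mu^2/2}/n'=e^{-\Delta^2/2}$. Hence $\E|L-1|\le3e^{-\Delta^2/4}$.

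Now add the $d-k$ shifts one at a time, conditioning on $S$, on $y$ and on the earlier positions. For $y$ as above, the total variation distance accumulates to at most $d\,n^{-(1-\vartheta)^2/2+o(1)}=o(1)$. The simulated and true laws of $(S,X,y)$ are thus $o(1)$ apart. On the simulated input, \eqref{overlap} still holds with probability at least $1/2-o(1)$.

3) \emph{The test.} Embed the other $m$ samples by the same injection, with fresh Gaussian filling and no shift, to obtain $Z'$. Compute $\|Z'\hat u\|_2^2/m$, taking $\hat u=e_1$ if $\hx=0$. Under the null law this is distributed as $\chi_m^2/m$. Under the planted law it is conditionally distributed as $(1-\beta\ip{\hat u}{u}^2)\chi_m^2/m$. Comparing it with $1-\beta(1-\omega^2)/2$ gives advantage at least $1/2-o(1)$, which contradicts Hypothesis \ref{hyp}.\hfill$\blacksquare$

\emph{Low-degree evidence for Hypothesis \ref{hyp}.} Let now $m=\lceil Ck\log d\rceil$, and let $J$ be the size of the intersection of two independent supports. By the formula of \cite{BKW} for spiked Wishart models, the projection of the likelihood ratio onto polynomials of degree at most $2D\le m$ has squared norm
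\[
\E\sum_{j\le D}\binom{m/2+j-1}{j}\Big(\frac{\beta J}{k}\Big)^{2j}\le\E\sum_{j\le D}\frac{(DmJ^2/k^2)^j}{(j!)^2}\le\E\,e^{2J\sqrt{Dm}/k}.
\]
If $16Dm\le k^2\log^2d$, this is at most $\E\,d^{J/2}=1+o(1)$, because $\Pr(J=i)\le(k^2/d)^i$. The criterion therefore holds up to degrees of order $k\log d$.

\end{document}
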